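# Exponential qubit cost of holographic quantum circuit sampling without reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holographic quantum circuit sampling (HQCS) generates a time series by alternating unitaries with mid-circuit measurements, and it reuses the measured qubits without resetting them. We show that omitting the reset can increase the number of qubits exponentially. We construct a binary process of length $T$, with uniform marginals, that $O(\log T)$ qubits generate exactly when one of them can be reset. Every reset-free HQCS that approximates it to a fixed total variation error below one needs $\Omega((T/\log T)^{2/5})$ qubits. The bound allows arbitrary time-dependent unitaries, readout maps and unital noise, and it counts all memory carried between steps. Conversely, with unrestricted unitaries and a many-to-one readout, reset-free HQCS reproduces every binary $n$-qubit generator, $n\le T$, exactly with $O(\sqrt{nT})$ qubits, and to error $\varepsilon$ with $O(2^n\log(T/\varepsilon))$ qubits. For generators with logarithmic memory, the worst-case cost of removing resets is therefore polynomial in $T$, with an exponent between $2/5$ and $1/2$. Classical generators show no such separation.

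## I. Introduction

A sequential quantum generator emits a trajectory one symbol at a time and keeps a small register between steps. In the usual construction, the register interacts with a data qubit, which is then measured and reset [2,3]. The hardware has to hold only the correlations between the past and the future of the process, however long the trajectory is.

Zhang, Lee, Finke and Zhuang recently proposed holographic quantum circuit sampling (HQCS) as a trainable generator of this kind [1]. Each step has its own unitary, and the data qubits enter the next step in the state left by the measurement. They prove inverse-polynomial bounds on the loss variance at random initialization, and a gate-count advantage over generators that repeat one block. They also expect that, once the marginals have been made uniform, a register matched to the memory of the target is sufficient. This raises a question about the reach of the architecture: can HQCS match the qubit count of a generator that uses resets?

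The answer is not apparent. Without resets, the entropy of the register never decreases. A sampler has no input to absorb, however, and one qubit can emit fair bits forever at constant entropy. For logarithmic-space decision problems, measurements and resets can be removed with a constant-factor increase in space [4]. The large separations known to us require an input stream or a black-box gate [7,8]. Appendix A compares these and other results.

In this work, we give an unconditional exponential separation. An explicit process is generated exactly by $n+2$ qubits with reset, but requires $\Omega(2^{n/2})$ qubits without reset, even at total variation error $0.99$. A classical generator produces the same process with $O(n2^{n/2})$ bits. On this process, an exponential quantum memory advantage thus shrinks to at most a factor $O(n)$ when resets are removed.

We also bound how large the separation can be. Resets can always be removed with $O(\sqrt{nT})$ qubits, whereas replacing each reset by a fresh qubit costs at least one qubit per reset. A classical generator can be approximated without resets using a constant multiple of its memory plus a logarithmic term. In terms of representability, the expectation of Ref. [1] is therefore nearly correct when the memory of the target is counted in classical bits. It fails exponentially when the memory is counted in qubits.

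## II. Generation task

An *$N$-qubit sampler*, $N\ge1$, consists of an initial state $\rho_0$ and instruments $\{\mathcal J_{t,0},\mathcal J_{t,1}\}$ for $t=1,\dots,T$. The maps $\mathcal J_{t,x}$ are completely positive, and their sum over $x$ preserves the trace. The output distribution is

$$Q(x_1,\dots,x_T)=\operatorname{Tr}\big[\mathcal J_{T,x_T}\circ\cdots\circ\mathcal J_{1,x_1}(\rho_0)\big].$$

The instruments may depend arbitrarily on $t$. Anything remembered from earlier steps, including a classical record used for feed-forward, is part of the $N$ qubits. We measure error by the total variation distance $\mathrm{TV}(P,Q)=\frac12\sum|P-Q|$.

In HQCS, a unitary $U_t$ acts on a memory register $A$ and a data register $B$. Register $B$ is then measured, and a fixed readout $f$ is applied to the result $z$. Hence

$$\mathcal J_{t,x}(\rho)=\sum_{z:f(z)=x}\Pi_zU_t\rho U_t^\dagger\Pi_z,\qquad \Pi_z=I_A\otimes|z\rangle\langle z| .$$

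For a binary target we may assume that $f$ is binary, since rounding the output cannot increase the error. *HQCS with reset* also returns $B$ to the zero state after each measurement.

A sampler is *unital* if $\mathcal J_{t,0}(I)+\mathcal J_{t,1}(I)=I$ for every $t$. Every reset-free HQCS is unital. It remains so if we add dephasing or depolarizing noise, unreported projective measurements, or fresh random bits at each step.

## III. Exponential qubit separation from reset

The target consists of independent rounds, each of which emits two $L$-bit strings, first $x$ and then $y$. Take $D=2^n$ parity functions $\chi_a:\{0,1\}^L\to\{\pm1\}$, any $2k$ of which are independent, where $k=\Theta(\sqrt D)$ and $L=\Theta(nk)$. One round has the distribution

$$P(x,y)=\frac{(1+g(x,y))^2}{2\cdot4^{L}},\qquad g(x,y)=\frac1{\sqrt D}\sum_a\chi_a(x)\chi_a(y).\tag{1}$$

**Theorem 1** (Informal version of the qubit separation). *Repeating Eq. (1) gives a binary process of length $T=\Theta(n2^{5n/4})$ with uniform single-time marginals. HQCS with reset generates it exactly on $n+2$ qubits. For each fixed $\varepsilon<1$, every unital sampler with total variation error at most $\varepsilon$ uses*

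$$N=\Omega(2^{n/2})=\Omega\big((T/\log T)^{2/5}\big)$$

*qubits.*

Appendix B contains the formal statement and its proof. Padding with fair bits extends the bound in terms of $T$ to all large lengths.

The mechanism can be seen in the generator with reset. After it emits $x$, its memory is in the state

$$\frac1{\sqrt2}\Big(|\varnothing\rangle+\frac1{\sqrt D}\sum_a\chi_a(x)|a\rangle\Big).$$

The average of this state over $x$ has eigenvalue $1/2$ on $|\varnothing\rangle$ and eigenvalue $1/(2D)$ on each $|a\rangle$. The correlation $\mathbb E_Pg=1$ comes entirely from coherence between these two eigenspaces.

We prove that every sampler with at most $k$ qubits must likewise rely on coherence between well-separated eigenvalues of its average state. A unital instrument that reads such coherence raises the entropy, here by $\Omega(k^{-1/2})$ per round on average. After $k^{3/2}$ rounds, the register must hold $\Omega(k)$ bits of entropy.

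The theorem has two immediate consequences. First, the bound applies to the number of qubits plus the number of scheduled single-qubit resets, because each reset can be replaced by a swap with an unused qubit. Second, the generator with reset is periodic, so an $O(\log T)$-qubit counter turns it into a single repeated block. The time-dependent blocks that save gates in Ref. [1] therefore cannot compensate for the missing reset.

## IV. Generation without reset

We next show that every sampler can be converted into a reset-free HQCS, which limits the size of any such separation.

**Theorem 2** (Informal version of reset removal). *With unrestricted unitaries and a readout that reports one measured bit, reset-free HQCS reproduces the length-$T$ output of*

1. *any $n$-qubit sampler, $n\le T$, exactly with $O(\sqrt{nT})$ qubits;*
2. *any classical sampler with $b$ bits of memory, to error $\varepsilon$, with $O(b+\log(T/\varepsilon))$ qubits;*
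3. *any $n$-qubit sampler, to error $\varepsilon$, with $O(2^n\log(T/\varepsilon))$ qubits.*

Appendix C contains the formal statement and its proof. Item 1 uses the fact that uniform random bits can be regenerated without a reset. A block of $\ell$ outputs can be produced from $\ell$ such bits and only $O(n)$ fresh qubits. Balancing $\ell$ against $nT/\ell$ gives the square root.

Item 2 shows that the analysis of our example is nearly tight. A classical sampler needs to store only the current round, so at fixed error the reset-free cost of the process lies between $\Omega(2^{n/2})$ and $O(n2^{n/2})$. Item 3 shows that, at fixed error, a polynomial reset-free cost is possible only for targets that need $\Omega(\log T)$ qubits with reset. The memory of our example is thus of the smallest possible order.

## V. Discussion

Among length-$T$ binary processes generated by $\lceil\log_2T\rceil$ qubits with reset, the largest reset-free cost at fixed error lies between $\Omega((T/\log T)^{2/5})$ and $O(\sqrt{T\log T})$. The lower bound concerns representability, so no choice of ansatz or training method avoids it. It is a statement about total variation. It does not exclude a small maximum mean discrepancy, and it is consistent with the theorems of Ref. [1].

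The proof also separates two resources for generating bipartite correlations. Local measurements on a partially entangled state with $n+1$ qubits per side produce Eq. (1) exactly. Local measurements on at most $k=\Theta(2^{n/2})$ Bell pairs stay at squared Hellinger distance $\Omega(k^{-1/2})$ from it; see the remark after Lemma 6.

We have not closed the gap between the exponents $2/5$ and $1/2$. The loss occurs in Lemma 6, where rare events with $|g|$ of order $\sqrt k$ must be allowed for. A constant lower bound in that lemma would give the exponent $1/2$, but we do not know whether it holds. We also leave open the gate complexity of the conversions in Theorem 2, and their cost when the readout must be injective.

## Appendix A: On related works

Fefferman and Remscrim remove general channels from logarithmic-space decision algorithms [4]. Girish, Raz and Zhan treat unital channels [5], and Tupker treats one-sided error [6]. These results do not concern the joint distribution of an output stream much longer than the register. Zhandry proves a space–time barrier for black-box compilers into unitary circuits [7]. Nayak uses entropy growth to separate automata with projective measurements from classical automata [8]. Our entropy budget follows his idea. In his setting, the input forces the growth, even for a simple classical task. Item 2 of Theorem 2 rules out a comparable classical example for samplers.

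Two lines of work on sequential generation are closest to ours. Li and Lipka-Bartosik show that, under unital channels, a finite memory can repeat certain quantum state preparations with independent outputs only finitely often [9]. Our outputs are classical, so the simulating device is free to use entirely different quantum states. Loomis and Crutchfield [10] and Elliott [11] show that quantum implementations of classical generators cannot both compress memory and have zero locality dissipation. They characterize exact zero dissipation within classes of implementations, whereas we need a quantitative bound for every approximate implementation. General bounds on memory dimension [12,13] apply equally to generators with reset, so they cannot give Theorem 1.

Exponential quantum advantages over classical two-party sampling appear in Refs. [14,15], and Eq. (1) is a shifted variant of the squared inner products familiar from that setting. The parity functions are the standard construction of limited independence [16]. Lemma 4 combines the fluctuation identity for unital channels [17] with a smooth partition of unity, as in IMS localization. Lemma 5 is related to the matrix-valued Fourier inequalities of Ref. [18], but controls Hilbert–Schmidt norms under an operator normalization. Its use of an optimal factorization is an idea from noncommutative Khintchine theory [19].

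Item 1 of Theorem 2 is an exact, one-shot version of measurement compression [20], built from extremal measurements [21] and Walker's alias method [22]. Item 2 uses the familiar device of splitting states into equally likely cells.

## Appendix B: Proof of Theorem 1 in the main text

For sufficiently large $n$, set

$$D=2^n,\qquad k=\lfloor\sqrt D/600\rfloor,\qquad L=(2k-1)n+1,\qquad R=\lceil k^{3/2}\rceil .$$

Identify the field $\mathbb F_D$ linearly with $\mathbb F_2^n$. For $a\in\mathbb F_D$, define

$$v_a=(a^{2k-1},\dots,a^2,a,1)\in\mathbb F_2^L,\qquad\chi_a(x)=(-1)^{v_a\cdot x},$$

where the last entry of $v_a$ is a single bit. Let $g$ and $P$ be given by Eq. (1).

**Theorem 3** (Formal version of Theorem 1). *The process $P^{\otimes R}$ has length $2LR=\Theta(n2^{5n/4})$ and uniform single-time marginals, and the following hold.*

1. *HQCS with reset generates it exactly with $n+1$ memory qubits and one data qubit.*
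2. *For every $\varepsilon\in[0,1)$ there is $c_\varepsilon>0$, independent of $n$, such that every unital $N$-qubit sampler with $\mathrm{TV}(Q,P^{\otimes R})\le\varepsilon$ has $N\ge c_\varepsilon2^{n/2}$.*

The lower bound has four steps. Lemma 4 shows that a small entropy increase allows the memory to be split into parts with nearly flat spectrum. Lemma 5 limits the correlation that each part can carry. Lemma 6 combines them into an entropy cost for one round. Lemma 7 passes from the error of the whole trajectory to the errors of single rounds.

Throughout, $S$ is the von Neumann entropy in nats, and $\tau$ is the trace divided by the dimension. For nonnegative functions $p,q$, not necessarily normalized, we write

$$H^2(p,q)=\sum(\sqrt p-\sqrt q)^2 .$$

The function $H$ is a metric. Its square is jointly convex and does not increase under taking marginals.

### 1. Target process and the generator with reset

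By the Vandermonde determinant, any $2k$ of the vectors $v_a$ are linearly independent over $\mathbb F_2$. For uniform $x$, the signs $\chi_a(x)$ are therefore uniform and $2k$-wise independent. Since $\chi_a(x)\chi_a(y)=\chi_a(x\oplus y)$, the moments of $g$ under the uniform distribution satisfy

$$\mathbb Eg=\mathbb Eg^3=0,\quad\mathbb Eg^2=1,\quad\mathbb Eg^4\le3,\quad\mathbb Eg^{2k}\le(2k-1)!!\le k^k.\tag{2}$$

Hence $P$ is a probability distribution, and

$$\mathbb E_Pg=1,\qquad\mathbb E_Pg^2\le2.\tag{3}$$

Because $P$ depends only on $x\oplus y$, both $x$ and $y$ have uniform marginals.

**Proof of item 1.** Let $V=\{0\}\cup\{v_a\}$, with amplitudes $c_0=1/\sqrt2$ and $c_{v_a}=1/\sqrt{2D}$. A vector $v\in V$ is determined by its last $n+1$ coordinates, which we denote by $\bar v$. At the start of a round, prepare $\sum_vc_v|\bar v\rangle$ in the memory.

Process the $2L$ coordinates of the string $(v,v)$ in order. For each of the first $2L-n-1$ coordinates, compute it from $\bar v$ into the data qubit. For each of the last $n+1$, swap the corresponding memory qubit with the data qubit. In both cases, then apply a Hadamard gate to the data qubit, measure it, and reset it.

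If the coordinate is $u$ and the outcome is $z$, the amplitude is multiplied by $(-1)^{uz}/\sqrt2$. The memory ends in the zero state, and the outcome $(x,y)$ has amplitude

$$2^{-L}\sum_vc_v(-1)^{v\cdot(x\oplus y)}=2^{-L}\,\frac{1+g(x,y)}{\sqrt2}.$$

Repeating the round gives $P^{\otimes R}$. ∎

### 2. Entropy cost of one round

We describe one round of an arbitrary unital sampler by two objects. The first is a family of unnormalized memory states $\rho_x\ge0$, left after the output $x$, whose sum $\rho$ has trace one. The second is the instrument $\{\Lambda_y\}$ for the remaining $L$ steps. Its sum $\Phi=\sum_y\Lambda_y$ is a unital channel. Define

$$E_y=\Lambda_y^\dagger(I),\qquad q(x,y)=\operatorname{Tr}(\rho_xE_y),\qquad\sigma=\Phi(\rho),\qquad\Delta=S(\sigma)-S(\rho).$$

For $b\in\mathbb Z$, define the spectral windows

$$\varphi_b(\lambda)=\begin{cases}\cos\big(\tfrac\pi2(\ln\lambda-b)\big),&\lambda>0\text{ and }|\ln\lambda-b|<1,\\0,&\text{otherwise.}\end{cases}$$

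For $\lambda>0$, the vector $(\varphi_b(\lambda))_b$ is a nonnegative unit vector. It moves with speed $\pi/2$ as a function of $\ln\lambda$. Splitting the memory with these windows gives the distribution

$$\bar q(x,y)=\sum_b\operatorname{Tr}\big[\varphi_b(\rho)\rho_x\varphi_b(\rho)E_y\big].\tag{4}$$

**Lemma 4** (Spectral localization). $H^2(q,\bar q)\le8\Delta$.

**Proof.** Let $\rho$ have eigenvalues $\lambda_i$ and eigenvectors $e_i$, and let $\sigma$ have eigenvalues $\mu_j$ and eigenvectors $f_j$. The matrix

$$t_{ji}=\langle f_j|\Phi(|e_i\rangle\langle e_i|)|f_j\rangle$$

is doubly stochastic, and $\sum_it_{ji}\lambda_i=\mu_j$. Draw $(i,j)$ with probability $\lambda_it_{ji}$, and set $s=\ln(\lambda_i/\mu_j)$, which is almost surely finite. Then $\mathbb Es=\Delta$ and $\mathbb Ee^{-s}\le\sum_{i,j}\mu_jt_{ji}=1$. Thus

$$\mathbb E[e^{-s}-1+s]\le\Delta.\tag{5}$$

Let $K_{y\alpha}$ be Kraus operators of $\Lambda_y$. For each $(x,y)$, consider the two tuples of matrices

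$$\big(K_{y\alpha}\varphi_b(\rho)\rho_x^{1/2}\big)_{\alpha,b},\qquad\big(\varphi_b(\sigma)K_{y\alpha}\rho_x^{1/2}\big)_{\alpha,b}.$$

The first has squared Hilbert–Schmidt norm $\bar q(x,y)$. The second has squared norm $q(x,y)$, because $\sum_b\varphi_b(\sigma)^2$ projects onto the support of $\sigma$ and $\Lambda_y(\rho_x)\le\sigma$. The reverse triangle inequality and $\sum_x\rho_x=\rho$ give

$$\begin{aligned}H^2(q,\bar q)&\le\sum_{y,\alpha,b}\big\|\big(K_{y\alpha}\varphi_b(\rho)-\varphi_b(\sigma)K_{y\alpha}\big)\rho^{1/2}\big\|_2^2\\&=\mathbb E\sum_b\big(\varphi_b(\lambda_i)-\varphi_b(\mu_j)\big)^2\le\mathbb E\min\{2,\pi^2s^2/4\}.\end{aligned}$$

For every real $s$, we have $e^{-s}-1+s\ge\frac13\min\{1,s^2\}$. The last minimum above is therefore at most $8(e^{-s}-1+s)$, and Eq. (5) completes the proof. ∎

Within one window, the state is comparable to a multiple of the identity. The next lemma bounds the Fourier coefficients of measurements in that situation. It uses the noncommutative Khintchine inequality [23]: for Hermitian matrices $C_a$ and independent uniform signs $\xi_a$,

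$$\mathbb E\,\tau\Big[\Big(\sum_a\xi_aC_a\Big)^{2k}\Big]\le(2k-1)!!\,\Big\|\sum_aC_a^2\Big\|^k.\tag{6}$$

The left side involves products of at most $2k$ signs, so Eq. (6) also holds with $\xi_a=\chi_a(x)$ and uniform $x$.

**Lemma 5** (Fourier weight of a measurement). *Let $F_x\ge0$, $x\in\{0,1\}^L$, be matrices with $\sum_xF_x\le I$ and $\|F_x\|\le\theta2^{-L}$. Then $\hat F_a=\sum_x\chi_a(x)F_x$ satisfies*

$$\sum_a\tau(\hat F_a^2)\le2k\,\theta^{1/k}.$$

**Proof.** Maximize $\sum_a\tau(\hat F_aC_a)$ over Hermitian matrices with $\sum_aC_a^2\le I$. The feasible set is compact, the constraint is convex in the semidefinite order, and $C_a=0$ is strictly feasible. The Karush–Kuhn–Tucker conditions [24, Sec. 5.9] give a maximizer and a multiplier $W\ge0$ such that

$$\hat F_a=WC_a+C_aW,\qquad W\Big(I-\sum_aC_a^2\Big)=0.$$

Write $\nu=\sum_a\tau(\hat F_a^2)$. Since $\tau(WC_aWC_a)\ge0$,

$$\nu=2\sum_a\tau(W^2C_a^2)+2\sum_a\tau(WC_aWC_a)\ge2\tau(W^2).$$

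Set $Y_x=\sum_a\chi_a(x)C_a$. The Cauchy–Schwarz inequality and $\sum_xF_x\le I$ give

$$\nu=2\operatorname{Re}\sum_x\tau(F_xWY_x)\le2\,\tau(W^2)^{1/2}\Big(\sum_x\tau(F_xY_x^2)\Big)^{1/2}.$$

The last two displays imply $\nu\le2\sum_x\tau(F_xY_x^2)$.

Give each eigenvalue of $Y_x$, with spectral projector $\Pi$, the weight $\tau(F_x\Pi)$. These weights are nonnegative and have total mass at most one. Hölder's inequality and Eq. (6) yield

$$\sum_x\tau(F_xY_x^2)\le\Big(\sum_x\tau(F_xY_x^{2k})\Big)^{1/k}\le\big(\theta\,\mathbb E_x\tau(Y_x^{2k})\big)^{1/k}\le k\theta^{1/k}.\qquad∎$$

We now apply this bound in each window. After a small truncation, the localized distribution has a small mean of $g$, whereas $P$ has mean one.

**Lemma 6** (Error or entropy increase). *There is an absolute constant $k_0$ with the following property. If $k\ge k_0$ and the memory has dimension at most $2^k$, then*

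$$H^2(q,P)+\Delta\ge\frac1{500\sqrt k}.$$

**Proof.** *Truncation.* Retain the windows with $e^{b+1}\ge4^{-k}$, and let $\tilde q$ be their contribution to Eq. (4). The other windows involve only eigenvalues below $4^{-k}$, whose sum is at most $2^{-k}$. Hence $H^2(\tilde q,\bar q)\le2^{-k}$.

Call $x$ *good* if its marginal probability satisfies $q(x)\le4\cdot2^{-L}$, and define good $y$ in the same way. For a bad $x$, we have $(\sqrt{q(x)}-\sqrt{P(x)})^2\ge P(x)$. The bad strings $x$ therefore have $P$-probability at most $H^2(q,P)$, and so do the bad strings $y$.

Let $q'$ equal $\tilde q$ when both strings are good, and zero otherwise. Put $\eta=H(q',P)$. Lemma 4 and the triangle inequality give

$$\eta^2\le H^2(\tilde q,P)+2H^2(q,P)\le3\cdot2^{-k}+24\Delta+5H^2(q,P).\tag{7}$$

*Correlation after truncation.* For a retained window, let $\Pi_b$ project onto the eigenvalues of $\rho$ in $(e^{b-1},e^{b+1})$, and let $d_b$ be its rank. We omit empty windows. On the range of $\Pi_b$, define

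$$F_x^b=e^{-b-1}\varphi_b(\rho)\rho_x\varphi_b(\rho),\qquad G_y^b=\Pi_bE_y\Pi_b$$

for good $x$ and $y$, and set these matrices to zero for bad strings. Each family sums to at most the identity. Since $\rho\ge e^{b-1}\Pi_b$, good strings satisfy

$$\|F_x^b\|\le e^{-b-1}q(x),\qquad\|G_y^b\|\le\operatorname{Tr}(\Pi_bE_y)\le e^{1-b}q(y).$$

Both families thus satisfy the hypotheses of Lemma 5 with $\theta=30\cdot4^k$. For $k\ge16$, we have $\theta^{1/k}\le5$. Moreover,

$$q'(x,y)=\sum_be^{b+1}d_b\,\tau(F_x^bG_y^b),\qquad\sum_be^{b+1}d_b\le e^2\sum_b\operatorname{Tr}(\rho\Pi_b)\le2e^2<15.$$

It follows that $q'(x,y)\le15\theta^24^{-L}$. Lemma 5 and the Cauchy–Schwarz inequality also give

$$\sum q'g=\frac1{\sqrt D}\sum_be^{b+1}d_b\sum_a\tau(\hat F_a^b\hat G_a^b)\le\frac{150k}{\sqrt D}\le\frac14.\tag{8}$$

*Comparison with the target.* Put $u=\sqrt P-\sqrt{q'}$. Then $P-q'=2u\sqrt P-u^2$ and $u^2\le P+q'$. For $M=5\sqrt k$, Eqs. (3) and (8) imply

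$$\frac34\le\sum(P-q')g\le2\sqrt2\,\eta+M\eta^2+\sum_{|g|>M}(P+q')|g|.$$

By Eqs. (2) and (3), the last sum is at most

$$\frac2M+\frac{15\theta^2k^k}{M^{2k-1}}=\frac2M+13500\,M\Big(\frac{16}{25}\Big)^k,$$

which is below $1/4$ for large $k$. Hence $2\sqrt2\,\eta+5\sqrt k\,\eta^2\ge1/2$. For large $k$, this forces $\eta^2\ge1/(20\sqrt k)$. Substituting into Eq. (7) and enlarging $k_0$ proves the lemma. ∎

*Remark.* Local measurements on a maximally entangled state correspond to a maximally mixed $\rho$. Taking $\Lambda_y(\cdot)=E_y^{1/2}(\cdot)E_y^{1/2}$ gives $\Delta=0$, so Lemma 6 yields the bound on Bell pairs stated in Sec. V. In contrast, measuring $\sum_vc_v|v\rangle|v\rangle$ in the Hadamard basis produces $P$, and this state has Schmidt rank $D+1$.

### 3. Accumulation over rounds

A sampler with constant total error could behave badly in every round on a constant fraction of its runs. We remove such runs with a stopping rule.

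Let $\mathrm{TV}(Q,P^{\otimes R})\le\varepsilon$, and put $\Gamma=2/(1-\varepsilon)$. For a history $h$ of complete rounds, write $Q(h)$ and $P(h)$ for its probabilities under $Q$ and $P^{\otimes R}$. Call $h$ *admissible* if $Q(h')\le\Gamma P(h')$ for every prefix $h'$ of complete rounds, including $h$ itself. Let $\mathcal A_r$ be the set of admissible histories of $r$ rounds, and put $a_r=Q(\mathcal A_r)$. Let $q_r$ be the distribution of round $r$ under $Q$, conditioned on $\mathcal A_{r-1}$.

**Lemma 7** (Accuracy on admissible histories). *We have $1=a_0\ge\dots\ge a_R\ge1/\Gamma$, and*

$$\sum_{r=1}^RH^2(q_r,P)\le2\Gamma^{3/2}.$$

**Proof.** The shortest inadmissible prefixes define disjoint events, and each satisfies $P(h)<Q(h)/\Gamma$. Their total $P$-probability is thus at most $1/\Gamma$. Since $\sum\min\{Q,P^{\otimes R}\}\ge1-\varepsilon$, we obtain $a_R\ge1-\varepsilon-1/\Gamma=1/\Gamma$.

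Define $\beta_r=\sum_{h\in\mathcal A_r}\sqrt{Q(h)P(h)}$, so that $\beta_0=1$. Summing over all extensions of the histories in $\mathcal A_{r-1}$ with $Q(h)>0$ gives

$$\beta_r\le\sum_{h\in\mathcal A_{r-1}}\sqrt{Q(h)P(h)}\Big(1-\tfrac12H^2\big(Q(\cdot|h),P\big)\Big).$$

Admissibility implies $\sqrt{Q(h)P(h)}\ge Q(h)/\sqrt\Gamma$. By convexity of $H^2$,

$$\beta_{r-1}-\beta_r\ge\frac{a_{r-1}}{2\sqrt\Gamma}H^2(q_r,P)\ge\frac{H^2(q_r,P)}{2\Gamma^{3/2}}.$$

Summing over $r$ proves the claim. ∎

It remains to check that the stopping rule removes only a limited amount of entropy.

**Proof of item 2 of Theorem 3.** We may assume $N\le k$, since otherwise the bound holds. Let $\omega_r$ be the normalized memory state after $r$ rounds, conditioned on $\mathcal A_r$.

Run round $r$ from $\omega_{r-1}$. Its output has distribution $q_r$. Let $\rho^{(r)}$ and $\sigma^{(r)}$ be the average states at its midpoint and end, and put $\Delta_r=S(\sigma^{(r)})-S(\rho^{(r)})$. Unital channels do not decrease entropy, so $S(\rho^{(r)})\ge S(\omega_{r-1})$.

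Set $\kappa_r=1-a_r/a_{r-1}$. Then $\sigma^{(r)}=(1-\kappa_r)\omega_r+\kappa_r\omega_r'$ for some state $\omega_r'$. The entropy bound for mixtures gives

$$\Delta_r\le S(\omega_r)-S(\omega_{r-1})+\kappa_rN+h_2(\kappa_r),$$

where $h_2$ is the binary entropy. Gibbs' inequality, with reference probability $1/(R+1)$, gives $h_2(\kappa)\le\kappa\ln(R+1)+1/R$. Also, $\sum_r\kappa_r\le\ln(1/a_R)\le\ln\Gamma$. Therefore

$$\sum_r\Delta_r\le(1+\ln\Gamma)N+\ln\Gamma\,\ln(R+1)+1.$$

Apply Lemma 6 to every round and use Lemma 7. For $k\ge k_0$,

$$\frac k{500}\le\frac R{500\sqrt k}\le(1+\ln\Gamma)N+\ln\Gamma\,\ln(R+1)+1+2\Gamma^{3/2}.$$

Since $\ln(R+1)=O(\log k)$, this gives $N\ge k/[1000(1+\ln\Gamma)]$ once $n$ exceeds a threshold depending only on $\varepsilon$. Decreasing $c_\varepsilon$ covers the finitely many remaining values of $n$, because $N\ge1$. ∎

## Appendix C: Proof of Theorem 2 in the main text

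A classical sampler with $b$ bits of memory is a hidden Markov model with at most $2^b$ states and time-dependent transition and emission probabilities.

**Theorem 8** (Formal version of Theorem 2). *Let $T\ge2$ and $0<\varepsilon\le1/2$. Consider reset-free HQCS with zero initial state, arbitrary unitaries, and the readout that reports the first bit of $B$. It generates the length-$T$ binary output distribution of*

1. *any $n$-qubit sampler with $1\le n\le T$ exactly, using $O(\sqrt{nT})$ qubits;*
2. *any classical $b$-bit sampler within total variation $\varepsilon$, using $O(b+\log(T/\varepsilon))$ qubits;*
3. *any $n$-qubit sampler within total variation $\varepsilon$, using $O(2^n\log(T/\varepsilon))$ qubits.*

*The implied constants are absolute.*

### 1. Output and random seeds without reset

In all three constructions, $B$ consists of one output qubit and two seed registers of $\ell$ qubits each. To emit a function of other registers, we add it modulo two to the output qubit. We undo this addition at the start of the next step.

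The seed registers are used alternately. In the last step that uses one seed, we apply Hadamard gates to the other register. That register is in a computational basis state, so its measurement gives a uniform seed independent of the earlier history. The first seed is prepared by Hadamard gates at the start of $U_1$. It is used only as a control, so it may be treated as already measured. Thus every block of one or more steps has access to a fresh uniform seed.

### 2. Item 1: exact simulation

Absorb the preparation of $\rho_0$ into the first instrument. Put $m=2^n$ and $\ell=\lceil\sqrt{nT}\rceil$, and divide the steps into blocks of length $\ell$, padding the last block. Fix a block, with instrument $\{\Lambda_w\}_{w\in\{0,1\}^\ell}$ and effects $E_w=\Lambda_w^\dagger(I)$. Omit the words with $E_w=0$.

The set

$$\mathcal C=\Big\{c\ge0:\sum_wc_wE_w=I\Big\}$$

is a bounded polytope of dimension less than $2^\ell$, and it contains the all-ones vector $\mathbf 1$. At a vertex, the effects with $c_w>0$ are linearly independent, so there are at most $m^2$ of them. By Carathéodory's theorem, $\mathbf 1$ is a convex combination of at most $2^\ell$ vertices.

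Every distribution on $J$ points is the uniform average of $J$ distributions, each supported on at most two points [22]. To see this, take a point of mass at most $1/J$, complete its mass to $1/J$ from a point of mass at least $1/J$, remove it, and repeat. With $J=2^\ell$, we obtain

$$\mathbf 1=2^{-\ell}\sum_{s\in\{0,1\}^\ell}c^{(s)},\qquad c^{(s)}\in\mathcal C,\qquad|\operatorname{supp}c^{(s)}|\le2m^2.\tag{9}$$

For each $s$, the maps $c_w^{(s)}\Lambda_w$ form an instrument with at most $2m^2$ outcomes, each having at most $m^2$ Kraus operators. It has a unitary dilation using $2n+1$ fresh qubits for the outcome index and $2n$ for the Kraus index.

At the start of the block, apply this dilation controlled on the seed $s$. The seed and the outcome index determine $w$, which we emit one bit at a time. The outcome index is later used only as a control, so it may be treated as measured. By Eq. (9), averaging over the seed gives exactly the map $\Lambda_w$ for each word $w$. The seeds of different blocks are independent, so the whole output distribution is exact. The number of qubits is

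$$n+1+2\ell+(4n+1)\lceil T/\ell\rceil=O(\sqrt{nT}).$$

### 3. Item 2: classical samplers

Include the emitted bit in the hidden state. This gives a Markov chain $s_1,\dots,s_T$ on at most $J=2^{b+1}$ states. For each $t$, partition $[0,1)$ into intervals whose lengths are the probabilities of the values of $s_t$. Given the chain, draw the points $u_t$ independently and uniformly from the intervals of $s_t$. Each $u_t$ is then uniform on $[0,1)$.

Divide $[0,1)$ into $Z$ equal cells, where $Z$ is the smallest power of two with $Z\ge2TJ/\varepsilon$. Let $i_t$ be the cell containing $u_t$, and let $i_0$ be an independent uniform cell. All these variables are uniform, so

$$M_t(i'|i)=\Pr(i_t=i'\mid i_{t-1}=i)$$

is doubly stochastic.

Call a cell *interior* at time $t$ if it lies in a single interval. Such a cell determines $s_t$, and hence both the output and the conditional distribution of the future. The Markov chain with kernels $M_t$ therefore assigns the correct probability to every path of interior cells. These paths have total probability at least $1-TJ/Z\ge1-\varepsilon/2$. On other cells, choose the output arbitrarily. Since $M_1$ does not depend on its input, the chain may start in cell zero.

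By the theorems of Birkhoff and Carathéodory, $M_t$ is a mixture of at most $Z^2$ permutations. Store the cell in $A$, and let a fresh seed select a permutation at each step. Rounding the mixture weights to multiples of $2^{-\ell}$ adds error at most $TZ^22^{-\ell}$. This is at most $\varepsilon/2$ for a suitable $\ell=O(b+\log(T/\varepsilon))$, which proves item 2.

### 4. Item 3: small quantum samplers

Again absorb $\rho_0$ into the first instrument, so that the memory starts in a pure state. Put $\delta=\varepsilon/(2T)$, and take a Euclidean $\delta$-net of the unit sphere of $\mathbb C^{2^n}$ with at most $(3/\delta)^{2^{n+1}}$ points.

A classical sampler proceeds as follows. At each step, it draws an output and a Kraus operator by the Born rule, updates the state vector, and rounds the result to the net. One rounding changes the state by at most $\delta$ in trace distance. Introducing the roundings one at a time, from first to last, shows that the output distribution changes by at most $T\delta=\varepsilon/2$.

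This sampler has $O(2^n\log(T/\varepsilon))$ bits of memory. Applying item 2 with error $\varepsilon/2$ completes the proof of Theorem 8. ∎
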